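# Tight Bounds for Causal Learning of Time-Varying Graphs from Smooth Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time-varying graph learning models take signals that arrive one time slot after another, yet they are solved only after the last slot has been observed. We ask how much is lost when each graph must be output on time. We measure the loss by the factor by which the node degrees of a causal solution would have to be multiplied, free of charge, for it to tie the batch optimum. For the $\ell_1$ regularizer on any temporal graph of bounded degree, and for fixed model parameters, we prove that this factor is $\mathcal O(\log m+\iota\sqrt m)$. Here $m$ is the number of nodes, and $\iota$ is the average discrepancy between the numbers of links that a slot has to the past and to the future. The lengths of the links play no role. The bound is attained by every seasonal temporal graph with a fixed number of lags: when $N\ge2$ periods of the longest season are observed, the factor is $\Theta(\log m+\sqrt m/N)$. For the chain, we give explicit learners and determine the long-run factor, up to absolute constants, for all parameters and all output delays. No assumption is made on the signals.**

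***Index Terms*—Graph learning, graph signal processing, online optimization, temporal graph, martingale inequalities**

## I. Introduction

A network can be inferred from data on its nodes by looking for edge weights under which the data are smooth [2]. If the network evolves, one fits a graph to each time slot and penalizes the differences between related slots [3], [4]. Wang, Yao, and So [1] placed these models in one formulation and solved it by a linearly convergent proximal ADMM.

In that formulation the signals are collected sequentially, but the optimal graph of a slot depends on later slots. The temperature experiment in [1], for instance, covers 1613 days, and the graph of the first day is computed only after the last. We determine how close to the batch optimum one can come without waiting, and how the answer depends on which slots are declared to be related.

### A. The Model and the Price of Causality

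Let $m\ge4$, and let $\mathcal E$ be the set of unordered pairs in $[m]$. A graph is a vector $w\in\mathbb R_+^{\mathcal E}$ with degrees $v_i(w):=\sum_{e\ni i}w_e$. The signals of slot $t\in[T]$ enter through the vector $d_t\in\mathbb R_+^{\mathcal E}$ of squared distances between the data vectors of the nodes. Given $\alpha,\beta,\gamma>0$, put

$$f_t(w):=2d_t^\top w+\beta\|w\|_2^2-\alpha\sum_{i=1}^m\log v_i(w).$$

A *temporal graph* $\mathcal M$ is a set of *links* $(t,t')$ with $1\le t<t'\le T$. The formulation of [1] with the structured regularizer of [4] minimizes

$$F(w):=\sum_{t=1}^Tf_t(w_t)+\gamma V(w),\qquad V(w):=\sum_{(t,t')\in\mathcal M}\|w_{t'}-w_t\|_1 \tag{1}$$

over sequences $w=(w_1,\dots,w_T)$ of graphs. The chain $\mathcal C_T:=\{(t,t+1):t<T\}$ gives the model of [3]. Let $w^*$ be the unique minimizer of (1).

A *learner with delay* $h\ge0$ knows $\mathcal M$ and the parameters, and outputs $w_t$ as a function of the $d_j$ with $j\le t+h$. Since $F$ is convex, randomization would not help it. We define the *price of causality* $\rho_h(\mathcal M)\ge1$ by

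$$\log\rho_h(\mathcal M):=\inf_{\text{learners}}\ \sup_{\text{signals}}\ \frac{F(w)-F(w^*)}{\alpha mT}. \tag{2}$$

Multiplying all degrees inside the logarithmic barrier by $\rho$ lowers $F$ by $\alpha mT\log\rho$, which explains the normalization. The model parameters will enter our bounds only through

$$s:=\frac{m\gamma^2}{\alpha\beta}.$$

### B. Existing Online Methods

Online graph learning methods track the minimizers of per-slot problems [5], [6] or bound a regret [7], [8]. The regret bounds in [7], [8] assume that the degrees of the iterates stay away from zero, together with boundedness conditions. These guarantees do not compare the learner with the optimum of (1).

On the chain, (1) is an online convex problem with switching costs. Quadratic switching costs admit dimension-free competitive algorithms [9] and exponential gains from lookahead [10], so we leave the Tikhonov regularizer of [1] aside. For $\ell_1$ switching costs, entropic regularization gives logarithmic competitive ratios under covering constraints [11], and also under covering and approximate packing constraints [12]. Averaging fixed-horizon solutions gives a ratio of $1+\mathcal O(1/h)$ under a growth condition [13]. Optimal dynamic regret bounds are known on bounded domains [14]. These results do not apply directly to $f_t$, which has an unbounded gradient and no fixed sign.

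More importantly, each decision in these works has one predecessor. Longer memory is treated in [15] for a quadratic switching cost. We know of no earlier analysis of the $\ell_1$ cost on a general temporal graph.

### C. Our Contributions

- We bound the price of causality of every temporal graph in terms of its degree and its *imbalance* (Theorem 1). If almost every slot has as many links to the future as to the past, the price is logarithmic, however long the links are.
- We show that the bound is tight for all seasonal temporal graphs, such as those linking each hour to the same hour of the previous day and week (Theorem 2 and Corollary 1).
- For long chains, we prove that $\rho_h-1\asymp\log(1+\min\{m,s/(h+1)^2\})$ (Theorem 3). The learners that attain this are explicit. One of them also has a dynamic regret bound with no assumption on the data or the iterates.

The works closest to ours are [11], [12]. In view of them, a logarithmic price for the chain without delay is to be expected, and our Algorithm 1 is a relative of their methods. Their analyses telescope along a single trajectory, which is not available when a slot has several predecessors that disagree. Theorem 1 rests instead on a martingale inequality that controls all pairs of slots at once (Lemma 2).

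### D. Notation

We write $x_+:=\max\{x,0\}$ and $\log_+x:=(\log x)_+$. Inequalities between vectors are entrywise, and $\|w\|_2^2:=\sum_t\|w_t\|_2^2$ for a sequence. The relation $a\asymp b$ means that $a/b$ lies between two positive constants, which are absolute unless stated otherwise.

We often use $|\mathcal E|\le m^2/2$ and two further facts. First, for graphs $u,w$ and $\theta\in(0,1]$,

$$\theta u\le w\le u\quad\Longrightarrow\quad f_t(w)\le f_t(u)+\alpha m\log(1/\theta). \tag{3}$$

Second, differentiating $\theta\mapsto F(\theta w^*)$ at $\theta=1$ gives

$$\sum_t2d_t^\top w_t^*+2\beta\|w^*\|_2^2+\gamma V(w^*)=\alpha mT. \tag{4}$$

### E. Paper Organization

Section II treats general temporal graphs, Section III treats the chain, and Section IV concludes. The longer proofs are in the Appendix.

## II. Causal Learning on General Temporal Graphs

### A. Upper Bound

Let $\mathrm{in}(t)$ and $\mathrm{out}(t)$ be the numbers of links that join slot $t$ to earlier and to later slots. The *imbalance* of $\mathcal M$ is

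$$\iota:=\frac1T\sum_{t=1}^T|\mathrm{in}(t)-\mathrm{out}(t)|.$$

**Theorem 1.** *If every slot lies in at most $\Delta\ge1$ links, then*

$$\rho_0(\mathcal M)\le240\left(1+\log_+(\Delta^2s)+\iota\sqrt s\right).$$

The proof has three ingredients. The first turns the average bound on $\|w_t^*\|_2$ in (4) into a bound for each slot.

**Lemma 1.** *There is a sequence $\bar u$ with $0\le\bar u\le w^*$ and entries at most $\sqrt{\alpha/\beta}$ such that*

$$\max_t\|\bar u_t\|_2^2\le\frac{\alpha m}{2\beta},\qquad\gamma V(\bar u)\le2\alpha mT,\qquad\sum_tf_t(\bar u_t)\le F(w^*)+\alpha mT.$$

The second is the main step. Suppose that the data are drawn from a known prior. By Jensen's inequality, the posterior mean of $\bar u_t$ fits slot $t$ as well as $\bar u_t$ does on average. However, it reacts to every piece of news, so its variation can be large. We therefore pass it through a hysteresis, the *play operator* of [16]. The resulting variation across any link is bounded by a potential difference, plus terms that cost only a logarithmic factor.

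**Lemma 2.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration on a finite probability space, and let $u_1,\dots,u_T\ge0$ be scalar random variables, not necessarily adapted. Let $0<\varepsilon\le x_0\le U$ and $\Lambda:=\log(U/\varepsilon)$. There are $\mathcal F_t$-measurable variables $w_t$ and numbers $\phi_t$ with*

$$\tfrac12\mathbb E[u_t|\mathcal F_t]\le w_t\le\mathbb E[u_t|\mathcal F_t],\qquad|\phi_t|\le5\left(x_0+\mathbb Eu_t^2/x_0\right),$$

*such that for all $t<t'$,*

$$\mathbb E|w_{t'}-w_t|\le\phi_{t'}-\phi_t+6\Lambda\,\mathbb E|u_{t'}-u_t|+5\varepsilon+\frac{\mathbb E(u_t^2+u_{t'}^2)}{4U}. \tag{5}$$

The third ingredient removes the prior. This minimax device is familiar in online learning; see, e.g., [17].

**Lemma 3.** *Suppose that for every finitely supported prior on the data there is a zero-delay learner that has weights at most $\sqrt{\alpha/\beta}$, never outputs an isolated node, and satisfies $\mathbb E[F(w)-F(w^*)]\le g$. Then $\alpha mT\log\rho_0(\mathcal M)\le g$.*

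The three lemmas are proved in Appendices A–C.

*Proof of Theorem 1.* Fix a finitely supported prior, and let $\mathcal F_t$ be generated by $d_1,\dots,d_t$. Set

$$\varepsilon:=\frac{\alpha}{\Delta\gamma m},\qquad U:=\max\left\{\varepsilon,\frac{\Delta\gamma}\beta\right\},$$

so that $\Lambda=\log_+(\Delta^2s)$. Further, set

$$\theta:=\frac1{1+\Lambda+\iota\sqrt s},\qquad x_0:=\max\left\{\varepsilon,\theta\sqrt{\frac\alpha{\beta m}}\right\}.$$

Then $\varepsilon\le x_0\le\sqrt{\varepsilon U}\le U$. Apply Lemma 2 to each coordinate of $u:=\theta\bar u$. Multiply (5) by $\gamma$ and sum over all coordinates and links.

For one coordinate, the potential differences sum to $\sum_t\phi_t(\mathrm{in}(t)-\mathrm{out}(t))$. By Lemma 1 and $\iota\le\Delta$, their total contribution is at most

$$5\gamma\iota T\left(\frac{m^2x_0}2+\frac{\theta^2\alpha m}{2\beta x_0}\right)\le\left(\frac52+5\theta\iota\sqrt s\right)\alpha mT.$$

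Since $|\mathcal M|\le\Delta T/2$, the other three terms of (5) contribute at most $12\theta\Lambda\alpha mT$, $\frac54\alpha mT$, and $\frac18\alpha mT$. Hence $\gamma\,\mathbb EV(w)\le16\alpha mT$.

Let the learner output $w_t/16$. On histories of probability zero, let it output $\sqrt{\alpha/\beta}\,\mathbf 1$. The function $f_t$ is convex and $\mathcal F_t$-measurable. Thus (3), Jensen's inequality, and Lemma 1 give

$$\mathbb EF(w/16)\le\mathbb E\sum_tf_t(u_t)+(1+\log32)\alpha mT\le\mathbb EF(w^*)+\left(2+\log\frac{32}\theta\right)\alpha mT.$$

The theorem follows from Lemma 3 and $32\exp(2)<240$. ∎

### B. Matching Lower Bounds

We call $\mathcal M$ *seasonal* if it consists of all pairs $(t,t')$ for which $t'-t$ belongs to a given set of lags. The chain has the single lag $1$.

**Theorem 2.** *Let $\mathcal M$ be seasonal with $k$ lags, the largest of which is $P$.*

*(1) If $H:=\lceil(h+1)/P\rceil$ and $T\ge4HP$, then*

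$$\rho_h(\mathcal M)\ge\frac1{90k}\left\lfloor\frac13\log_2\min\left\{m,\frac s{H^2}\right\}\right\rfloor.$$

*(2) If $T=NP$ for an integer $N\ge2$, then $\rho_0(\mathcal M)\ge\sqrt s/(45N)$.*

*Both bounds hold even with one signal per slot.*

The proof is in Appendix D. Part (1) adapts the random elimination of options that underlies the logarithmic lower bound for metrical task systems [19].

**Corollary 1.** *Let $\mathcal M$ be as in Theorem 2, with $T=NP$ and $N\ge2$. If $s\le m^a$, then*

$$\rho_0(\mathcal M)\asymp\log(2+s)+\frac{\sqrt s}N,$$

*with constants that depend only on $k$ and $a$. In particular, for fixed $\alpha,\beta,\gamma,k$, the price is $\Theta(\log m+\sqrt m/N)$, uniformly in the lags.*

*Proof.* A lag $\ell$ unbalances only the first $\ell$ and the last $\ell$ slots. Hence $\iota\le2k/N$, and Theorem 1 applies with $\Delta=2k$. The lower bound follows from Theorem 2 and $\rho_0\ge1$. For $N<4$, part (2) suffices because $\log(2+s)=\mathcal O(1+\sqrt s)$. ∎

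Thus the length of a season matters only through the number of times it is observed. Linking each day to the previous week keeps the price logarithmic on a long record. Linking each day to the previous year, on a two-year record, raises it to order $\sqrt m$.

## III. Explicit Learners for the Chain

Throughout this section, $\mathcal M=\mathcal C_T$, $H:=h+1$, and $s_H:=s/H^2$. We also put $V^+(u):=\|u_1\|_1+V(u)$.

### A. Algorithmic Development

Our first learner is meant for $s_H\ge1$. Suppose that $H$ divides $T$, and cut $[T]$ into consecutive blocks $B_1,B_2,\dots$ of $H$ slots. Let $V_n(w)$ be the part of $V(w)$ due to the links inside $B_n$, and let $F_n(w):=\sum_{t\in B_n}f_t(w_t)+\gamma V_n(w)$.

**Algorithm 1** Blockwise learner with delay $H-1$

1. Given $\eta\in(0,1]$, set $\mu:=\gamma/\eta$, $\varepsilon:=\eta\alpha H/(\mu m)$, and $z_0:=0$.
2. For $n=1,2,\dots$, output on $B_n$ the minimizer of
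$$F_n(w)+\mu\sum_{e\in\mathcal E}\left[w_{nH,e}-(z_{n-1,e}+\varepsilon)\log w_{nH,e}\right], \tag{6}$$
and set $z_n:=w_{nH}$.

Problem (6) is the model of [1] on $H$ slots with one extra separable term. The shift $\varepsilon$ keeps every edge available, as uniform mixing does in the fixed-share and Soft-Bayes forecasters [20], [21].

**Proposition 1.** *For all data and every sequence $u$ of graphs, the output of Algorithm 1 satisfies the following.*

*(1) If $\eta=1$, $s_H\ge1$, and $\Lambda:=\log\min\{m,s_H\}$, then*

$$F(w)+\gamma\|w_1\|_1\le\sum_tf_t(u_t)+(2+\Lambda)\gamma V^+(u)+\frac\beta4\|u\|_2^2+\frac{13}2\alpha mT.$$

*(2) If $H=1$, then*

$$F(w)\le\sum_tf_t(u_t)+\frac\gamma\eta\left(1+\log\frac m{\eta^2}\right)V^+(u)+5\eta\alpha mT.$$

The proof is in Appendix E.

**Remark 1.** *Given $0<B\le\alpha mT/\gamma$, take $\eta=\sqrt{\gamma B/(\alpha mT)}$ in part (2). Against all $u$ with $V^+(u)\le B$, the regret, including the learner's own switching cost, is then at most*

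$$\sqrt{\alpha\gamma mTB}\left(6+\log\frac{\alpha m^2T}{\gamma B}\right).$$

*Unlike the bounds in [7], [8], this involves neither a minimum degree nor the size of the data. Our learner sees $d_t$ before choosing $w_t$, as in [8], whereas the learner in [7] does not.*

Our second learner is meant for $s_H\le1$. If $h\le1$, it outputs the minimizer of each $f_t$. Otherwise, it solves two windowed copies of (1) and overlap-adds the solutions.

Let $r:=\lfloor h/2\rfloor+1\ge2$ and $\chi_t:=\sin^2(\pi t/(2r))$. For the link $(t,t+1)$, let $t^\circ$ be an endpoint at which $\chi(1-\chi)$ is largest, and let $\omega_t$ be the value of $\chi$ at the other endpoint. Define

$$F^\chi(x):=\sum_t\chi_tf_t(x_t)+\gamma\sum_t\omega_t\|x_{t+1}-x_t\|_1,$$

where terms of weight zero are omitted. Define $F^{1-\chi}$ in the same way with the weights $1-\chi_t$ and $1-\omega_t$. The learner outputs

$$w_t:=\chi_tx_t+(1-\chi_t)y_t,\qquad x\in\arg\min F^\chi,\quad y\in\arg\min F^{1-\chi}. \tag{7}$$

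In either problem, the links at a slot of weight zero also have weight zero. Both problems therefore split into windows of at most $2r-1\le H$ slots, so (7) has delay at most $h$.

**Proposition 2.** *This learner satisfies $F(w)-F(w^*)\le32s_H\,\alpha mT$ for all data.*

The proof, in Appendix F, is in the spirit of the IMS localization formula [22]. The smooth taper is what makes the gap quadratic in $1/H$.

### B. Dependence on the Delay

Let $\rho_h^\infty:=\limsup_{T\to\infty}\rho_h(\mathcal C_T)$. The next result, proved in Appendix G, shows that the quadratic decay cannot be improved.

**Proposition 3.** *There is an absolute constant $c>0$ such that $\log\rho_h^\infty\ge c\min\{1,s_H\}$.*

**Theorem 3.** *For all $m\ge4$, $h\ge0$, and $\alpha,\beta,\gamma>0$,*

$$\rho_h^\infty-1\asymp\log\left(1+\min\left\{m,\frac{m\gamma^2}{\alpha\beta(h+1)^2}\right\}\right).$$

*Proof.* For $s_H\le1$, combine Propositions 2 and 3.

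Let $s_H>1$, and suppose first that $H$ divides $T$. Take $u=w^*/(2+\Lambda)$ in Proposition 1(1). Since $\frac54\|u\|_2^2\le\|w^*\|_2^2$, we get

$$F(w)+\gamma\|w_1\|_1\le F(w^*)+\left(\log(2+\Lambda)+\tfrac{13}2\right)\alpha mT+\gamma\|w_1^*\|_1.$$

By (4), the last term is $\mathcal O(\sqrt T)$, uniformly in the data.

For general $T$, output the minimizers of $f_t$ in the first $T\bmod H$ slots, and then start Algorithm 1. These minimizers have squared norm at most $\alpha m/(2\beta)$, so the bound on the gap grows by a term independent of $T$ and the data. Hence $\rho_h^\infty=\mathcal O(1+\Lambda)$.

Conversely, Proposition 3 gives $\rho_h^\infty-1=\Omega(\rho_h^\infty)$, and Theorem 2(1) gives $\rho_h^\infty=\Omega(1+\Lambda)$. ∎

For fixed parameters and fixed $\delta>0$, a delay of $m^{1/2-\delta}$ slots thus leaves the price at order $\log m$. A delay of order $\sqrt m$ is necessary and sufficient to make it bounded.

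**Remark 2.** *The obvious causal use of a batch solver is to solve (1) on the slots $t,\dots,t+h$ with $w_{t-1}$ fixed and to keep the first graph. This rolling scheme has price $\Omega(\sqrt{s_H})$, as shown in Appendix G. It is therefore exponentially worse than Algorithm 1.*

## IV. Conclusion

We have shown that learning a time-varying graph causally costs only a logarithmic factor whenever the temporal graph has bounded degree and is nearly balanced. We have also determined the order of the factor for seasonal temporal graphs, and for the chain at every delay. The results concern the objective (1), not the recovery of a ground-truth graph, and the constants have not been optimized.

Two questions remain open. First, the learner of Theorem 1 comes from a minimax argument, and we have explicit learners only for the chain. Second, when $s$ is superpolynomial in $m$, the price of a long chain saturates at order $\log m$. We do not know whether another nearly balanced temporal graph reaches $\log s$.

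## Appendix

### A. Proof of Lemma 1

For $x\in\mathbb R_+^{m-1}$, let $\tau(x)\in(0,\infty]$ be the largest level at which the entrywise minimum $\Pi x:=\min\{x,\tau(x)\}$ satisfies $\|\Pi x\|_2^2\le\alpha/\beta$.

We claim that $\Pi$ is $2$-Lipschitz in the $\ell_1$-norm. It suffices to consider a vector $x'$ obtained by raising one coordinate $e$ of $x$ by $\delta$. Write $y=\Pi x$, $y'=\Pi x'$, and $\tau'=\tau(x')\le\tau(x)$. The claim is clear if the two levels agree. Otherwise $\|y'\|_2^2=\alpha/\beta\ge\|y\|_2^2$, and each coordinate $j\ne e$ either stays fixed or drops to $\tau'$. Hence

$$0\le2\tau'\sum_{j\ne e}(y_j-y_j')\le(y_e')^2-y_e^2\le2\tau'(y_e'-y_e)\le2\tau'\delta,$$

which proves the claim.

If $\tau=\tau(x)<\infty$, then $\|\Pi x\|_1\ge\alpha/(\beta\tau)$ and $\|x-\Pi x\|_1\le\|x\|_2^2/(4\tau)$. So in all cases,

$$\|x\|_1\le\left(1+\frac{\beta\|x\|_2^2}{4\alpha}\right)\|\Pi x\|_1. \tag{8}$$

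Let $x_t^i:=(w_{t,e}^*)_{e\ni i}$. For $e=\{i,j\}$, put $\bar u_{t,e}:=\frac12[(\Pi x_t^i)_e+(\Pi x_t^j)_e]$. The entrywise bounds are clear, and $\|\bar u_t\|_2^2\le\frac12\sum_i\|\Pi x_t^i\|_2^2\le\alpha m/(2\beta)$. The Lipschitz property and (4) give $\gamma V(\bar u)\le2\gamma V(w^*)\le2\alpha mT$. Finally, $v_i(\bar u_t)\ge\frac12\|\Pi x_t^i\|_1$, so (8) and (4) give

$$\sum_{t,i}\log\frac{v_i(w_t^*)}{v_i(\bar u_t)}\le mT\log2+\frac{\beta}{2\alpha}\|w^*\|_2^2\le mT.$$

Together with $\bar u\le w^*$, this proves the last assertion. ∎

### B. Proof of Lemma 2

Let $p_t^j:=\mathbb E[u_t|\mathcal F_j]$. Starting from $q_t^0:=0$, let $q_t^j$ be the projection of $q_t^{j-1}$ onto $[p_t^j/2,p_t^j]$. Let $y_t^j$ be the projection of $q_t^j$ onto $[\varepsilon,U]$. We take $w_t:=q_t^t$. Note that

$$y_t^j>\varepsilon\ \Rightarrow\ y_t^j\le q_t^j,\qquad y_t^j<U\ \Rightarrow\ y_t^j\ge q_t^j. \tag{9}$$

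Fix $t<t'$ and put $D:=\mathbb E|u_{t'}-u_t|$.

*1) Step 1: Two slots with the same information.* A projection onto an interval is a median of three numbers, and the median is $1$-Lipschitz in the maximum norm. By induction on $j$,

$$|q_{t'}^j-q_t^j|\le Z:=\max_i|p_{t'}^i-p_t^i|.$$

Doob's maximal inequality [18] gives $\mathbb P(Z>x)\le D/x$ for $x>0$. Therefore

$$\mathbb E|y_{t'}^t-y_t^t|\le\mathbb E\min\{Z,U\}\le\varepsilon+\int_\varepsilon^U\frac Dx\,dx=\varepsilon+\Lambda D. \tag{10}$$

*2) Step 2: One slot with growing information.* This step is a variant of Doob's upcrossing argument. Let

$$G(p,y):=p\log(y/x_0)-y,\qquad g_t:=\mathbb EG(u_t,y_t^t).$$

The function $G$ is affine in $p$ and concave in $y$, with $\partial_yG=p/y-1$. In this step and the next, we omit the subscript $t'$ from $p$, $q$, and $y$. We claim that

$$(y^j-y^{j-1})_+\le G(p^j,y^j)-G(p^j,y^{j-1}). \tag{11}$$

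If $y^j>y^{j-1}$, then (9) gives $y^j\le q^j=p^j/2$, so $\partial_yG\ge1$ between the two points. If $y^j<y^{j-1}$, then $y^j\ge q^j=p^j$, so $\partial_yG\le0$ between them. This proves (11).

Both $y^j$ and $y^{j-1}$ are $\mathcal F_j$-measurable, so $p^j$ may be replaced by $u_{t'}$ under the expectation. Summing (11) over $t<j\le t'$ gives

$$\mathbb E(y^{t'}-y^t)_+\le g_{t'}-\mathbb EG(u_{t'},y^t). \tag{12}$$

*3) Step 3: Combining the estimates.* The slope $\partial_yG(p^t,y^t)$ is at least $-1$. By (9), it is at most $1$ unless $y^t=U$. Concavity therefore gives

$$G(p^t,y)\le G(p^t,y^t)+|y-y^t|\qquad\text{for all }y\in[\varepsilon,U].$$

Take $y=y_t^t$, which is $\mathcal F_t$-measurable. Using (10) and $|\log(y_t^t/x_0)|\le\Lambda$, we obtain

$$\mathbb EG(u_{t'},y^t)\ge\mathbb EG(u_{t'},y_t^t)-\varepsilon-\Lambda D\ge g_t-\varepsilon-2\Lambda D.$$

With (10) and (12), this yields $\mathbb E(y_{t'}^{t'}-y_t^t)_+\le g_{t'}-g_t+2\varepsilon+3\Lambda D$. Put $\phi_t:=2g_t-\mathbb Ey_t^t$. Since $|x|=2x_+-x$,

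$$\mathbb E|y_{t'}^{t'}-y_t^t|\le\phi_{t'}-\phi_t+4\varepsilon+6\Lambda D.$$

Now $w_t=y_t^t+(w_t-U)_+-(\varepsilon-w_t)_+$. The last term lies in $[0,\varepsilon]$, and $\mathbb E(w_t-U)_+\le\mathbb Ew_t^2/(4U)\le\mathbb Eu_t^2/(4U)$. This proves (5).

It remains to bound $\phi_t=\mathbb E[2p\log(y/x_0)-3y]$, where now $p=p_t^t$ and $y=y_t^t$. If $y>x_0$, then $y\le p$ by (9), and the integrand has modulus at most $5p^2/x_0$. If $y<x_0$, then $p\le2y$, and the modulus is at most $4y\log(x_0/y)+3y\le5x_0$. If $y=x_0$, the modulus is $3x_0$. The bound follows from $\mathbb Ep^2\le\mathbb Eu_t^2$. ∎

### C. Proof of Lemma 3

The zero-delay learners with weights at most $\sqrt{\alpha/\beta}$ form a product of boxes, one for each history. This set is convex, and it is compact by Tychonoff's theorem. For each data sequence, the gap $F(w)-F(w^*)$ is a convex, lower semicontinuous function of the learner.

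Fix $g'>g$. By compactness, it suffices to achieve a gap of at most $g'$ on any given $n$ data sequences. Let $\mathcal K\subseteq\mathbb R^n$ be the set of vectors that dominate the vector of gaps of some such learner. It is nonempty and convex. If it missed $(-\infty,g')^n$, a separating hyperplane would give a probability vector $\pi$ with $\pi^\top z\ge g'$ for all $z\in\mathcal K$. This contradicts the hypothesis for the prior $\pi$, since a learner without isolated nodes has finite gaps. ∎

### D. Proof of Theorem 2

To each slot we assign a partition of $[m]$ and one signal, equal to $j\sqrt\gamma$ on the $j$-th part. Then $d_{t,e}=0$ if $e$ lies inside a part, and $d_{t,e}\ge\gamma$ if $e$ is *cut*.

To *halve* a partition is to split every part uniformly at random into two parts whose sizes differ by at most one. After a halving, any given pair is cut with probability at least $1/2$. We use three observations.

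*1) Cost of a comparator.* Halve the trivial partition $L$ times, where $2^L\le m/2$. Every part $K$ then has $|K|-1\ge m/(3\cdot2^L)$. Put the weight $x/(|K|-1)$ on each pair inside each part $K$. The resulting graph $u$ satisfies

$$v_i(u)=x\ \text{ for all }i,\qquad\|u\|_1=mx/2,\qquad\|u\|_2^2\le\tfrac32\,2^Lx^2. \tag{13}$$

*2) Cost of an unforeseen cut.* Consider a path in $\mathcal M$ from $t$ to $t'$. Let $Y$ be $2d_{t'}^\top w_{t'}$ plus $\gamma$ times the variation of $w$ along the path. A pair $e$ that is cut in slot $t'$ contributes at least $\gamma w_{t,e}$ to $Y$. Hence, if the partition of slot $t'$ results from a halving that is not yet known when $w_t$ is chosen, then

$$\gamma\mathbb E\|w_t\|_1\le2\mathbb EY,\qquad\gamma\mathbb E\|w_{t'}\|_1\le3\mathbb EY. \tag{14}$$

The second inequality follows from the first by the triangle inequality.

*3) Cost of the learner.* Let $X:=\sum_t2d_t^\top w_t+\gamma V(w)$. We have $\sum_iv_i(w_t)=2\|w_t\|_1$, and $av-\log v\ge1+\log a$ for $a,v>0$. Therefore

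$$\gamma\sum_t\mathbb E\|w_t\|_1\le A\,\mathbb EX\quad\Longrightarrow\quad\frac{\mathbb EF(w)}{\alpha mT}\ge1+\log\frac\gamma{2A\alpha}. \tag{15}$$

*Part (1).* Let $L$ be the integer part in the statement. We may assume that $L\ge1$, so that $2^L\le m/2$ and $2^LL^2\le8^L\le s/H^2$.

Cut $[T]$ into epochs of $J:=HP$ slots, and group the epochs into phases of $L$ epochs, truncating at $T$. Each phase starts from the trivial partition. The partition is halved at the beginning of each epoch.

For $t\le T-2J$, the halving in the epoch of $t+2J$ is unknown when $w_t$ is chosen, because $h<J$. Apply (14) to the path $t,t+P,\dots,t+2J$. Each link lies on at most $2H$ of these paths. Every slot is an endpoint of one of them, because $T\ge4J$. So (15) applies with $A=10H$.

As a comparator, use throughout each phase the graph (13) of its finest partition, with $x=\alpha LH/(\gamma k)$. Its smoothness term vanishes, and its quadratic term is at most $\frac32\alpha mT$. There are at most $T/(LJ)$ phase boundaries. Each is crossed by at most $kP$ links, each of cost at most $\gamma mx$, for a total of at most $\alpha mT$. Thus $F(w^*)\le\alpha mT(\frac52-\log x)$. Comparing with (15) gives

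$$\log\rho_h(\mathcal M)\ge\log\frac L{20k}-\frac32\ge\log\frac L{90k}.$$

*Part (2).* Use the trivial partition in the first $T-P$ slots, and one halving of it in the last $P$ slots. The links of lag $P$ form $P$ disjoint paths of $N$ slots each. By (14), for every slot $t$, the quantity $\gamma\mathbb E\|w_t\|_1$ is at most three times the expected $Y$ of its whole path. So (15) applies with $A=3N$.

The constant comparator (13) with $L=1$ and $x=\sqrt{m\alpha/\beta}$ gives $F(w^*)\le\alpha mT(3-\log x)$. Hence

$$\log\rho_0(\mathcal M)\ge\log\frac{\sqrt s}{6N}-2\ge\log\frac{\sqrt s}{45N}.\qquad∎$$

### E. Proof of Proposition 1

Problem (6) is strongly convex, and its solution has $z_n>0$. We may assume that $u$ has no isolated node.

*1) Step 1: Variation of the output.* Multiply all weights of the pair $e$ in $B_n$ by a common factor, and differentiate (6) at the factor $1$. Dropping the nonnegative terms in $d_t$ and $\beta$ gives

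$$\mu(z_{n,e}-z_{n-1,e}-\varepsilon)+\gamma V_{n,e}(w)\le\alpha\sum_{t\in B_n}\sum_{i\in e}\frac{w_{t,e}}{v_i(w_t)},$$

where $V_{n,e}$ is the contribution of $e$ to $V_n$. Over all $n$ and $e$, the right-hand sides sum to $\alpha mT$, and the terms $\mu\varepsilon$ sum to at most $\eta\alpha mT/2$. With $I:=\sum_n\|(z_n-z_{n-1})_+\|_1$, it follows that

$$\mu I\le\tfrac32\alpha mT,\qquad\gamma\sum_nV_n(w)\le\tfrac32\alpha mT. \tag{16}$$

Moreover, $V^+(w)\le2\sum_nV_n(w)+2I$ by the triangle inequality and $z_0=0$.

*2) Step 2: Optimality.* At the solution, the last term of (6) has the gradient

$$g_{n,e}:=\mu(z_{n,e}-z_{n-1,e}-\varepsilon)/z_{n,e}.$$

Hence $F_n(w)\le F_n(\tilde u)+g_n^\top(\tilde u_{nH}-z_n)$ for every $\tilde u\ge0$. Since $-\sum_ng_n^\top z_n\le\eta\alpha mT/2$ and $2\gamma I\le3\eta\alpha mT$, we obtain

$$F(w)+\gamma\|w_1\|_1\le\sum_n\left[F_n(\tilde u)+g_n^\top\tilde u_{nH}\right]+\tfrac72\eta\alpha mT+\gamma\sum_nV_n(w). \tag{17}$$

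The last term vanishes if $H=1$, and it is bounded by (16) otherwise.

*3) Step 3: A telescoping inequality.* Write $a_{n,e}:=u_{nH,e}$ and $a_{0,e}:=0$. Let $\psi(a,y)\ge0$ be nondecreasing in $a$ and nonincreasing in $y$, with $\psi(0,\cdot)=0$. Put $\Phi(a,z):=\int_z^\infty(\psi(a,y)-\eta)_+\,dy$, and suppose that $\Phi(\cdot,0)$ is $\lambda$-Lipschitz. By monotonicity in $a$, so is every $\Phi(\cdot,z)$.

Omitting the index $e$, monotonicity in $y$ gives

$$\psi(a_n,z_n)(z_n-z_{n-1})\le\eta(z_n-z_{n-1})_++\Phi(a_n,z_{n-1})-\Phi(a_n,z_n).$$

We also have $\Phi(a_n,z_{n-1})\le\Phi(a_{n-1},z_{n-1})+\lambda|a_n-a_{n-1}|$. Summing and using (16), we get

$$\mu\sum_{n,e}\psi(a_{n,e},z_{n,e})(z_{n,e}-z_{n-1,e})\le\tfrac32\eta\alpha mT+\mu\lambda V^+(u). \tag{18}$$

*4) Step 4: The bound in terms of $m$.* Let $K:=m/\eta$, so that $\mu\varepsilon K=\alpha H$. Let $\kappa(x):=\min\{x,\sqrt{Kx}\}$ and $\psi(a,y):=\kappa(a/y)$. Then $\Phi(a,0)=\lambda a$, where

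$$\lambda=\int_\eta^\infty\frac{\kappa(x)-\eta}{x^2}\,dx=1+\log\frac m{\eta^2}.$$

For $t\in B_n$, take $\tilde u_{t,e}:=\theta_{n,e}u_{t,e}$, where $\theta_{n,e}:=\min\{1,\sqrt{Kz_{n,e}/a_{n,e}}\}$, read as $1$ if $a_{n,e}=0$. Since $v_i(\tilde u_t)\ge v_i(u_t)\prod_{e\ni i}\theta_{n,e}$, we have

$$F_n(\tilde u)\le F_n(u)+2\alpha H\sum_e\log(1/\theta_{n,e}).$$

On the other hand,

$$g_{n,e}\tilde u_{nH,e}=\mu\psi(a_{n,e},z_{n,e})(z_{n,e}-z_{n-1,e}-\varepsilon).$$

Whenever $\theta_{n,e}<1$, we have $\mu\varepsilon\psi(a_{n,e},z_{n,e})=\alpha H/\theta_{n,e}\ge2\alpha H\log(1/\theta_{n,e})$. So the shift $\varepsilon$ pays for shrinking the comparator, and (18) gives

$$\sum_n\left[F_n(\tilde u)+g_n^\top\tilde u_{nH}\right]\le\sum_nF_n(u)+\tfrac32\eta\alpha mT+\mu\lambda V^+(u).$$

With (17), this proves part (2), and also part (1) when $s_H\ge m$.

*5) Step 5: The bound in terms of $s_H$.* Let $\eta=1$, $\tilde u=u$, and $U:=s_H\varepsilon=\gamma/(\beta H)$. Take $\psi(a,y):=\min\{a,U\}/(y+\varepsilon)$, for which $\lambda=\log s_H$. We have

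$$g_{n,e}\le\gamma\,\frac{z_{n,e}-z_{n-1,e}}{z_{n,e}+\varepsilon}\le\gamma,$$

and therefore

$$g_{n,e}a_{n,e}\le\gamma\psi(a_{n,e},z_{n,e})(z_{n,e}-z_{n-1,e})+\gamma(a_{n,e}-U)_+.$$

Since $a_{n,e}\le V_{n,e}(u)+\min_{t\in B_n}u_{t,e}$ and $(x-U)_+\le x^2/(4U)$, the last term is at most $\gamma V_{n,e}(u)+\frac\beta4\sum_{t\in B_n}u_{t,e}^2$. Now (17) and (18) prove part (1) when $s_H<m$. ∎

### F. Proof of Proposition 2

Let $h\le1$, so that $w_t$ minimizes $f_t$. By strong convexity and the triangle inequality,

$$F(w)-F(w^*)\le\sum_t\left(2\gamma\|w_t-w_t^*\|_1-\beta\|w_t-w_t^*\|_2^2\right)\le\frac{T|\mathcal E|\gamma^2}\beta\le2s_H\,\alpha mT.$$

Now let $h\ge2$, and put $\xi_t:=\sqrt{\chi_t(1-\chi_t)}\,(x_t-y_t)$. Strong convexity gives

$$f_t(w_t)\le\chi_tf_t(x_t)+(1-\chi_t)f_t(y_t)-\beta\|\xi_t\|_2^2.$$

For each link, we have the identities

$$w_{t+1}-w_t=\omega_t(x_{t+1}-x_t)+(1-\omega_t)(y_{t+1}-y_t)+(\chi_{t+1}-\chi_t)(x_{t^\circ}-y_{t^\circ}),$$

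$$\chi_{t+1}-\chi_t=\frac12\tan\frac\pi{2r}\left(\sin\frac{\pi t}r+\sin\frac{\pi(t+1)}r\right).$$

Moreover, $|\sin(\pi t/r)|=2\sqrt{\chi_t(1-\chi_t)}$ and $\tan(\pi/(2r))\le2/r$. So the last term of the first identity has $\ell_1$-norm at most $(4/r)\|\xi_{t^\circ}\|_1$. Each slot serves as $t^\circ$ for at most two links. Hence

$$F(w)\le F^\chi(x)+F^{1-\chi}(y)+\sum_t\left(\frac{8\gamma}r\|\xi_t\|_1-\beta\|\xi_t\|_2^2\right)\le F(w^*)+\frac{16T|\mathcal E|\gamma^2}{\beta r^2},$$

where we used $F^\chi+F^{1-\chi}=F$. The claim follows from $r\ge H/2$. ∎

### G. Proofs of Proposition 3 and Remark 2

Let $y_0:=\sqrt{\alpha/(\beta(m-1))}$, and take $d_t=\beta y_0b_t\mathbf 1$ with $b_t\ge0$. Such data arise from $m$ signals that are equal multiples of the standard basis vectors.

The function $F$ is then invariant under permutations of the nodes. By convexity, averaging over these permutations does not increase it, so we may assume that $w_t=y_0z_t\mathbf 1$ with scalars $z_t>0$. Up to an additive constant,

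$$\frac{F(w)}{\alpha m}=\sum_t\left(b_tz_t+\frac{z_t^2}2-\log z_t\right)+\sigma\sum_t|z_{t+1}-z_t|,\qquad\sigma^2:=\frac{m-1}{4m}\,s. \tag{19}$$

Let $J:=\lceil\max\{2H,5\sigma\}\rceil$ and $\tau:=\sigma/J\le1/5$. Then $\tau^2\asymp\min\{1,s_H\}$. Let $2J$ divide $T$, and cut $[T]$ into epochs of $J$ slots. Put $b=1$ on the odd epochs. On each even epoch, put $b=0$ or $b=2$ according to an independent fair coin.

Let $Z(x)$ be the positive solution of $1/z-z=x$, which is decreasing in $x$. For an epoch, let $\nu$ be the number of adjacent epochs with larger $b$ minus the number with smaller $b$. We claim that the minimizer $z^*$ of (19) equals $Z(b+\tau\nu)$ on that epoch. Indeed, averaging within epochs does not increase (19), so $z^*$ is constant on epochs. Since $4\tau<1$, adjacent values of $Z(b+\tau\nu)$ are ordered oppositely to the values of $b$. They therefore satisfy the optimality conditions for the epoch values.

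On an odd epoch, $b+\tau\nu\in[0.6,1.4]$. On this interval, $Z\ge1/2$ and $|Z'|=Z^2/(1+Z^2)\ge1/5$. Flipping the coin of the next epoch thus changes $z^*$ by at least $2\tau/5$. In the first $J-h\ge J/2$ slots of the epoch, the learner has not seen this coin, so $\mathbb E(z_t-z_t^*)^2\ge\tau^2/25$.

These slots make up at least a quarter of $[T]$, and (19) is $1$-strongly convex. Hence $\log\rho_h(\mathcal C_T)\ge\tau^2/200$, which proves Proposition 3.

For Remark 2, let $b_t=0$ for $t\ge2$, and take $b_1$ so large that the rolling scheme outputs $z_1\le H/\sigma$. On a later window of $H'\le H$ slots, its solution is the constant $z$ that minimizes $H'(z^2/2-\log z)+\sigma|z-z_{t-1}|$. If $z>z_{t-1}$, then stationarity forces $z\le H/\sigma$. So $z_t\le H/\sigma$ for all $t$.

Compare this with the choice $z_t=1$ for $t\ge2$. As $T\to\infty$, the normalized gap in (2) is at least $\log(\sigma/H)-1/2$, and $\sigma/H\asymp\sqrt{s_H}$. ∎
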